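# A Critical Steering Torque for Exact Parking of a Linearly Damped Surface Vehicle with Forward-Only Thrust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an unmanned surface vehicle (USV) with one forward-only thruster, deflected by at most 30°, can be brought exactly to rest at a goal pose. Lapandić, Verginis, Dimarogonas and Wahlberg pose exact arrival as their planning problem and prove tracking within a funnel. We show that steering torque limits any improvement from the funnel to exact arrival. Consider an undisturbed rigid hull with mass $m$, yaw inertia $I_z$, and linear surge, sway and yaw drag coefficients $0<k_u\le k_v$ and $k_r\ge0$. With too little torque, a USV that leaves rest never returns to it, whatever the controller. With enough torque, every state can be steered in open loop to every rest pose in open water. Both thresholds are of order $k_rk_v/(2m)$ if $k_r/I_z>k_u/m$, and of order $(4-\pi)I_zk_v^2/(8m^2\ln(ek_v/k_u))$ otherwise. These expressions are asymptotically exact as $k_u/k_v\to0$. The obstruction at small thrust persists when added mass and nonlinear drag are included.

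## I. Introduction

A surface vehicle often ends its mission by stopping at a given pose. Many small USVs have a single steerable thruster that cannot reverse. Drag slows such a vehicle but does not stop it in finite time. To stop, it must turn its hull against its own momentum and then use the engine as a brake. Turning requires forward thrust, however, and the hull tends to carry its velocity around with it. It is therefore unclear whether stopping is possible at all.

Funnel control [2] and prescribed performance control [3] keep tracking errors within user-defined bounds without knowledge of the model parameters. Lapandić et al. [1] combine them with kinodynamic planning for a USV of this kind. Their Problem 1 asks that the full state reach a goal in finite time, and their planner produces references that end at rest. Their Theorem 1 keeps the distance to the reference between two positive bounds, under assumptions that include a thrust bounded away from zero. They leave backward motion to future work.

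Controllability is understood in several neighbouring settings. With reversible surge force and an independent yaw torque, the underactuated vessel is small-time locally controllable [4] and can be parked asymptotically by feedback [5]. Lynch [6] proved that an undamped planar body is globally controllable with two unilateral thrusters whose torques have opposite signs. By rescaling time, this holds for every positive thrust limit. Brammer [7] characterized the linear systems that are controllable with one-sided inputs. The linearization of the USV at rest fails his test, but this leaves open what long nonlinear manoeuvres can achieve.

In this paper, we ask when the guarantee of [1] can be improved to exact arrival at rest. The contributions are:

1. a lower bound on the required steering torque under linear drag, valid for all inputs and all time horizons;
2. open-water manoeuvres that match it up to an absolute constant, and up to a factor $1+o(1)$ as $k_u/k_v\to0$;
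3. impossibility results for more general hulls, including hulls for which no thrust limit is sufficient.

Compared to [6], the closest result known to us, we include drag, and the answer then depends on the thrust limit. Compared to recent work on tracking with limited [8] or unidirectional [9] actuation, we require exact arrival of the full state, using one actuator that can steer only by pushing forward.

Section II states the problem. Section III constructs the manoeuvres and proves the main theorem. Section IV treats general hulls, Section V gives an example, and Section VI concludes.

## II. Problem Formulation

We use the model of [1] with rigid-body inertia, linear diagonal drag and no disturbance:

$$
\begin{aligned}
\dot\eta&=R(\psi)\nu,\\
m\dot u&=mvr-k_uu+F_T\cos\alpha_r,\\
m\dot v&=-mur-k_vv+F_T\sin\alpha_r,\\
I_z\dot r&=-k_rr+\Delta_xF_T\sin\alpha_r .
\end{aligned}\tag{1}
$$

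Here $\eta=(p_x,p_y,\psi)$ is the pose, $\nu=(u,v,r)$ is the body velocity, $R(\psi)$ is the rotation about the vertical axis, and $x=(\eta,\nu)$. Admissible inputs are measurable functions with $F_T\in[0,\bar F_T]$ and $|\alpha_r|\le\bar\alpha_r$. The available steering torque is

$$\bar N=|\Delta_x|\bar F_T\sin\bar\alpha_r .$$

We vary $\bar N$ through $\bar F_T$ and keep the other parameters fixed.

**Problem 1 (Exact parking).** For every initial state and every goal $x_g=(\eta_g,0)$, find an admissible input and a finite $t_f$ such that $x(t_f)=x_g$.

**Assumption 1.** The parameters satisfy $m,I_z>0$, $0<k_u\le k_v$, $k_r\ge0$, $\Delta_x\ne0$ and $0<\bar\alpha_r\le\pi/6$.

Our lower bounds exclude a much weaker objective. Consider an admissible solution with $\nu(0)=0$ whose thrust is not almost everywhere zero. We call it a *rest-to-rest motion* if it ends with $\nu=0$ at a finite time. We call it a *fast stop* if

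$$e^{k_ut/m}\nu(t)\to0,$$

that is, if it slows down faster than a vehicle coasting straight ahead. A rest-to-rest motion, continued with the engine off, is a fast stop.

Let $N_*$ be the infimum of the torques $\bar N$ for which a fast stop exists. Let $N^*$ be the infimum of those for which Problem 1 is solvable. Both properties are preserved when $\bar N$ increases, and $N_*\le N^*$.

## III. Main Results

We first reduce the velocity dynamics to a planar linear system driven by the yaw rate. We then construct stopping manoeuvres, show that one such manoeuvre suffices for Problem 1, and prove the matching lower bounds.

### A. Transformed dynamics

Measure time in units of $m/k_v$ and set

$$
z=\frac{k_v}{\bar F_T}(u-iv),\qquad \omega=\frac{mr}{k_v},\qquad g=\frac{F_T}{\bar F_T}e^{-i\alpha_r},
$$

$$
a=\frac{k_u}{k_v},\qquad c=\frac{mk_r}{I_zk_v},\qquad n=\frac{m^2\bar N}{I_zk_v^2}.
$$

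We identify $z=z_1+iz_2$ with a vector in $\mathbb R^2$. The input ranges over the convex sector $G=\{|g|\le1,\ |\arg g|\le\bar\alpha_r\}$. Put $\sigma=-\operatorname{sgn}(\Delta_x)\sin\bar\alpha_r$ and $h=\operatorname{Im}g/\sigma$. Then $|h|\le|g|$, every $h\in[-1,1]$ is attainable, and

$$
\dot z=A(\omega)z+g,\qquad \dot\omega=-c\omega+nh,\qquad
A(\omega)=\begin{bmatrix}-a&-\omega\\ \omega&-1\end{bmatrix}.\tag{2}
$$

The transition matrix $\Phi$ of $A(\omega(t))$ satisfies $\|\Phi(t,s)\|\le e^{-a(t-s)}$ for $t\ge s$. Every solution starting at rest obeys

$$|z|\le1/a,\qquad c|\omega|\le n.\tag{3}$$

Let $\omega_*=(1-a)/2$. Where $z\ne0$, its modulus and its angle $\beta$ satisfy

$$
\begin{aligned}
\tfrac{d}{dt}\ln|z|&=-a-(1-a)\sin^2\beta+\operatorname{Re}(g/z),\\
\dot\beta&=\omega-\omega_*\sin2\beta+\operatorname{Im}(g/z).
\end{aligned}\tag{4}
$$

For a nonzero solution $q$ of the adjoint equation $\dot q=-A(\omega)^Tq$, with angle $\theta$, we have

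$$
\tfrac{d}{dt}\langle q,z\rangle=\langle q,g\rangle,\qquad
\tfrac{d}{dt}\ln|q|\ge a,\qquad
\dot\theta=\omega+\omega_*\sin2\theta.\tag{5}
$$

The next two lemmas are versions of standard facts about asymptotically constant and slowly varying linear systems [10], [11].

**Lemma 1.** *If $\omega\in L^1[0,\infty)$, some adjoint solution satisfies $e^{-at}q(t)\to1$.*

*Proof.* For large $T$, the equation

$$y(t)=1-\int_t^\infty\operatorname{diag}\big(1,e^{-(1-a)(s-t)}\big)\,\big(i\omega(s)y(s)\big)\,ds$$

is a contraction on bounded continuous functions on $[T,\infty)$. Its solution tends to $1$. The function $q=e^{at}y$ solves the adjoint equation and extends to $[0,\infty)$. ∎

Define

$$
\lambda(\omega)=\tfrac12-\operatorname{Re}\sqrt{\tfrac14-\omega^2},\qquad
\Lambda=\int_0^{1/2}\lambda(\omega)\,d\omega=\frac{4-\pi}{16}.
$$

The function $\lambda$ is nondecreasing in $|\omega|$ and is at most $1/2$.

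**Lemma 2.** *For constant $\omega$, we have $\|e^{A(\omega)t}\|\le(1+t)e^{-\lambda(\omega)t}$. For each $\varepsilon>0$ there are $K,d>0$, independent of $a$, such that $|\dot\omega|\le d$ implies*

$$\|\Phi(t,s)\|\le K\exp\Big(-\int_s^t(\lambda(\omega)-\varepsilon)\Big),\qquad t\ge s.$$

*Proof.* The eigenvalues $-(1+a)/2\pm\sqrt{\omega_*^2-\omega^2}$ have real part at most $-\lambda(\omega)$. In a unitary triangular form of $A$, the off-diagonal entry has modulus at most $\|A+A^T+(1+a)I\|\le1$. This gives the first bound.

Choose $L>0$ with $\ln(2+L)\le\varepsilon L$, and set $d=L^{-2}e^{-L/2}$. On an interval of length at most $L$, freeze $\omega$ at a time when $\lambda(\omega)$ equals its mean over the interval. The true and frozen propagators are contractions, so they differ by at most $dL^2=e^{-L/2}$. Hence $\|\Phi\|\le(2+L)\exp(-\int\lambda)$ on that interval. Multiplying over consecutive intervals gives the claim with $K=2+L$. ∎

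### B. Control design

A *cruise* is a velocity $(z,\omega)=(U,0)$ with $0<U<1/a$. It is maintained by $g=aU$, an interior point of $G$. We give three ways to stop a cruise, two of which end with the following step.

*1) Final approach.*

**Lemma 3.** *Let $c\ne1$. If a solution satisfies $e^{at}(z,\omega)\to(-\zeta,0)$ with $\zeta>0$, then it can be steered to rest from any sufficiently late time $T$.*

*Proof.* Put $\xi=\zeta e^{-aT}$ and write $(z,\omega,g)=\xi(\hat z,\hat\omega,\hat g)$. The scaled system is (2) with $A(\xi\hat\omega)$ in place of $A(\omega)$. Its state at time $T$ tends to $(-1,0)$ as $T\to\infty$.

At $\xi=0$ this system is linear, and it is controllable because $c\ne1$. A constant real input $\hat g>0$ takes $(-1,0)$ to the origin in unit time. Add three bounded input perturbations whose effects on the endpoint span $\mathbb R^3$. By the implicit function theorem, small coefficients steer every state near $(-1,0)$ to the origin for all small $\xi$. The resulting input $\xi\hat g$ lies in $G$. ∎

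*2) Quick turn.* The first manoeuvre turns the hull around before much speed is lost.

**Lemma 4.** *Let $T_a=\ln(1+1/(2a))$. The cruise $U=0.9/a$ can be steered to rest if*

$$n\ge\frac12\Big(1+\frac8{T_a}\Big)\Big(c+\frac4{T_a}\Big).\tag{6}$$

*Proof.* For $\tau\in[0,T_a]$, apply $h=1$ until time $\tau/2+c^{-1}\ln\cosh(c\tau/2)$, and then $h=-1$ until time $\tau$. For $c=0$, read the formulas as limits. Then $\omega(\tau)=0$ and

$$\int_0^\tau\omega\,dt=\frac{2n}{c^2}\ln\cosh\frac{c\tau}2\ge\frac{n\tau^2}{4+c\tau}.$$

We used $\ln\cosh y\ge y^2/(2+y)$ for $y\ge0$, which follows by comparing derivatives, since $(2+y)^2\le2+2e^{2y}$. For $\tau=T_a$, condition (6) makes the integral at least $T_a/2+4$.

By (4), $|z(t)|\ge(U+1)e^{-t}-1>0$ throughout the manoeuvre. Therefore

$$\int_0^\tau\frac{dt}{|z|}\le\ln\frac{U}{U-1/(2a)}=\ln\frac94<4-\pi .$$

Since $\omega_*\le1/2$, the final value of $\beta$ exceeds $\pi$ when $\tau=T_a$. It is zero when $\tau=0$ and depends continuously on $\tau$, so it equals $\pi$ for some $\tau$. At that moment $z$ is real and negative and $\omega=0$. The input $g=1$ now stops the vehicle. ∎

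*3) Spin and coast.* The second manoeuvre lets yaw drag remove the spin.

**Lemma 5.** *For each $\bar\omega>1/2$ there is $c_0\in(0,1)$, depending only on $\bar\omega$, such that every cruise can be steered to rest if $a<c\le c_0$ and $n=\bar\omega c$.*

*Proof.* Hold $h=1$. Then $\omega\to\bar\omega$ and $z\to-A(\bar\omega)^{-1}g$. By Lemma 2, this limit has modulus at most $\int_0^\infty(1+t)e^{-t/2}dt=6$. Restart the clock when $|z|\le7$ and $|\omega-\bar\omega|\le c$, and centre the rudder. From then on $\omega(t)=\omega(0)e^{-ct}$, regardless of the throttle. Take $q$ from Lemma 1, multiplied by a positive constant so that $|q(0)|=1$.

In the limiting case $a=0$, $\omega\equiv\bar\omega$, the adjoint matrix has eigenvalues $1/2\pm i\Omega$ with $\Omega>0$. Thus $\operatorname{Re}q=Ce^{t/2}\cos(\Omega t+\phi)$, where $C$ is bounded away from zero over unit initial vectors. Choose $L=L(\bar\omega)$ so that the negative part of this function always has integral at least $9$ over $[0,L]$. By continuous dependence, the corresponding integral for the true $q$ is at least $8$ when $c_0$ is small.

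Set $g=1$ when $t\le L$ and $\operatorname{Re}q<0$, and set $g=0$ otherwise. By (5), for $t\ge L$ the quantity $\langle q,z\rangle$ is constant and at most $7-8<0$.

Now $e^{at}z$ is bounded, and $e^{at}\omega\to0$ because $c>a$. The equation $\dot z_2=-z_2+\omega z_1$ gives $e^{at}z_2\to0$. Since $e^{-at}q$ has a positive real limit, $e^{at}z_1$ has a negative limit. Lemma 3 applies. ∎

*4) Slow turn at high speed.* The third manoeuvre spends stored momentum to save torque.

**Lemma 6.** *For each $\varepsilon>0$ there is $a_0>0$, depending only on $\varepsilon$, such that the cruise $U=1/(2a)$ can be steered to rest if $c\le a\le a_0$ and $n=2(1+\varepsilon)\Lambda/\ln(e/a)$.*

*Proof.* Let $\mu=n-a$, which is positive for small $a$. Solve the unforced equation $\dot w=A(\mu t)w$ with $w(0)=1$, and let $\beta$ be the angle of $w$. Put $t_1=\omega_*/\mu$.

On $[0,t_1]$, the increasing function $\frac12\arcsin(t/t_1)$ is a supersolution of $\dot\beta=\mu t-\omega_*\sin2\beta$, and zero is a subsolution. Hence

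$$\int_0^{t_1}\sin^2\beta\,dt\le\int_0^{t_1}\lambda\Big(\frac t{2t_1}\Big)dt=2t_1\Lambda\le\frac\Lambda\mu .$$

Afterwards $\dot\beta\ge\mu(t-t_1)$, so $\beta(\tau)=\pi/2$ for some $\tau\in[t_1,t_1+\sqrt{\pi/\mu}]$. By (4), as $a\to0$,

$$|w(\tau)|^2\ge\exp\Big(-\frac{2\Lambda+a}\mu-2\sqrt{\pi/\mu}\Big)=a^{1/(1+\varepsilon)+o(1)}.\tag{7}$$

Apply the yaw profile $\omega(t)=\mu\min\{t,2\tau-t\}$ to the vehicle on $[0,2\tau]$. For small $a$ we have $\mu\tau\le1$. Thus $|\dot\omega+c\omega|\le\mu+a=n$, and the profile is admissible.

Let $J=\operatorname{diag}(1,-1)$. The identity $A^T=JAJ$ and the symmetry of the profile give $\Phi(2\tau,\tau)=J\Phi(\tau,0)^TJ$. Consequently,

$$\Phi_{11}(2\tau,0)=w(\tau)^TJw(\tau)=-|w(\tau)|^2 .$$

The thrust contributes at most $2\tau$ to $z_1(2\tau)$, so

$$z_1(2\tau)\le-\frac{|w(\tau)|^2}{2a}+2\tau .$$

This is negative for small $a$, by (7) and $\tau=O(\ln(1/a))$. Switch the engine off. Then $\omega$ stays zero and $e^{at}z$ tends to a negative real number, so Lemma 3 applies. ∎

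### C. Handling the goal pose

The manoeuvres above do not control where the vehicle stops. A standard semigroup argument, in the spirit of [12], removes this restriction.

**Lemma 7.** *If some cruise $U_1$ can be steered to rest, then Problem 1 is solvable.*

*Proof.* Choose $U\in(0,U_1)$ with $nU\ne\sigma(1-c)$. Linearize the full system about a straight run at speed $U$, with positions scaled consistently with $z$. The longitudinal part is a damped double integrator driven by $\operatorname{Re}g$. The lateral part is

$$\dot p_y=U\psi-z_2,\qquad\dot\psi=\omega,\qquad\dot z_2=-z_2+U\omega+\sigma h,\qquad\dot\omega=-c\omega+nh .$$

Its transfer function from $h$ to $p_y$ is

$$\frac{nU-\sigma s(s+c)}{s^2(s+1)(s+c)}.$$

There is no cancellation, so the linearization is controllable. By the linear test [13, Thm. 3.6], every state near the start of a unit-time run can be steered to every state near its end. The inputs stay close to $aU$ and are therefore admissible.

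Let $S\subset SE(2)$ be the set of displacements achievable by motions that start and end at cruise $U$. It is a semigroup with nonempty interior. Rotations of finite order are dense in $SE(2)$, so the interior contains one, and hence contains the identity. Since $SE(2)$ is connected, $S=SE(2)$.

From any initial state, counter-rudder brings $\omega$ to zero in finite time. The input $g=aU$ then gives $z\to U$, and the linear test lets us reach cruise $U$ exactly. Now move to the pose from which accelerating to $U_1$ and stopping ends at $\eta_g$. ∎

### D. The critical torque

Define

$$
N_0=\begin{cases}
\dfrac{k_rk_v}{2m}, & \dfrac{k_r}{I_z}>\dfrac{k_u}m,\\[3mm]
\dfrac{4-\pi}8\,\dfrac{I_zk_v^2}{m^2\ln(ek_v/k_u)}, & \dfrac{k_r}{I_z}\le\dfrac{k_u}m .
\end{cases}
$$

**Theorem 1.** *Consider the USV (1) under Assumption 1.*

*(i) There are absolute constants $\kappa_1,\kappa_2>0$ such that*
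$$\kappa_1N_0\le N_*\le N^*\le\kappa_2N_0 .$$

*(ii) For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$, such that $k_u\le\delta k_v$ implies*
$$(1-\varepsilon)N_0\le N_*\le N^*\le(1+\varepsilon)N_0 .$$

*(iii) If $k_u/m$, $k_v/m$ and $k_r/I_z$ are distinct, then no rest-to-rest motion exists for $\bar N<N^*$, while Problem 1 is solvable for $\bar N>N^*$.*

**Remark 1.** For $\bar N<N_*$, Problem 1 of [1] has no solution between two different rest states. This holds even in open water, where the feasibility assumption of [1] is satisfied, and even if the model is known. There is no conflict with Theorem 1 of [1], which does not assert arrival.

**Remark 2.** For small $a=k_u/k_v$, the critical torque is discontinuous in the yaw drag. As $k_r/I_z$ increases past $k_u/m$, it drops by a factor asymptotic to $(4-\pi)/(4a\ln(1/a))$. If spin decays faster than surge, the vehicle can wait for the spin to die out while drifting astern. Otherwise it must remove the spin by thrust, which also consumes its backward momentum.

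**Remark 3.** The theorem limits the convergence rate of a funnel on the full state. Let $\bar N<N_*$, and let $x(0)\ne x_g$ be rest states. For all $\rho_0>0$ and $l>k_u/m$, there is $\rho_\infty>0$ such that no admissible input achieves

$$\|x(t)-x_g\|\le(\rho_0-\rho_\infty)e^{-lt}+\rho_\infty\quad\text{for all }t\ge0 .$$

Otherwise, let $\rho_\infty\to0$. The system is affine in $g$ and $G$ is compact and convex, so a subsequence of the solutions converges locally uniformly to an admissible solution [14]. This limit is a fast stop. For $\bar N>N^*$, every $l$ is feasible with $\rho_\infty=0$ and sufficiently large $\rho_0$.

**Remark 4.** The lower bounds also apply in the presence of obstacles, and to any disturbance class that contains zero. The upper bounds use a known model in undisturbed open water. They do not provide a model-free feedback law.

*Proof of Theorem 1:* We prove the lower bounds, then the upper bounds, and finally (iii). In the units of (2), $N_0$ becomes $n_0=c/2$ if $c>a$, and $n_0=2\Lambda/\ln(e/a)$ if $c\le a$.

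**Part I: Lower bounds.** Consider a fast stop. Then $\omega\in L^1$, so Lemma 1 provides an adjoint solution with $\theta(t)\to0$ and $\langle q,z\rangle\to0$. Whenever $|\theta|\le\pi/4$, the rudder limit gives

$$\langle q,g\rangle\ge|q||g|\cos\frac{5\pi}{12}\ge\frac14|q||g|.\tag{8}$$

If $|\theta|<\pi/4$ held at all times, then (5), (8) and $z(0)=0$ would force $g=0$ almost everywhere. Hence there is a last time $t_0$ at which $|\theta|=\pi/4$. Rescale $q$ by a positive constant so that $|q(t_0)|=1$.

At $t_0$, the derivative of $|\theta|$ is nonpositive. After $t_0$, it is at least $-|\omega|$ almost everywhere, and (8) holds. By (5), these three facts give, respectively,

$$
|\omega(t_0)|\ge\omega_*,\qquad
\int_{t_0}^\infty|\omega|\ge\frac\pi4,\qquad
\int_{t_0}^\infty|q||g|\le4|z(t_0)|\le\frac4a .\tag{9}
$$

*Case $c>a$.* By (3) and (9),

$$n\ge c(1-a)/2.\tag{10}$$

Since $|q|\ge1$ after $t_0$, the yaw equation also gives

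$$\frac\pi4\le\frac{|\omega(t_0)|}c+\frac nc\int_{t_0}^\infty|g|\le\frac n{c^2}+\frac{4n}{ac}\le\frac{5n}{ac}.$$

Thus $n/n_0\ge\max\{1-a,\pi a/10\}>1/5$. This proves the lower bounds in (i) and (ii) for this case.

*Case $c\le a$.* Now $e^{ct}\omega\to0$, so

$$|\omega(t)|\le n\int_t^\infty e^{c(s-t)}|g(s)|\,ds .$$

Using $|q(s)|\ge e^{a(s-t)}|q(t)|$ and (9), we obtain

$$|q(t)||\omega(t)|\le4n|z(t_0)|,\qquad t\ge t_0.\tag{11}$$

In particular, $|\omega(t)|\le(4n/a)e^{-a(t-t_0)}$. Integrating and using (9) gives

$$n\ge\pi a^2/16.\tag{12}$$

We next show that $\liminf n\ln(1/a)\ge2\Lambda$ along every sequence of fast stops with $c\le a\to0$. We may assume that $n\ln(1/a)$ is bounded, so $n\to0$. Fix $\delta\in(0,1/4)$ and put $\varepsilon=\lambda(\delta)/2$. By (3), $|\dot\omega|\le2n$, so Lemma 2 eventually applies with this $\varepsilon$. Eventually we also have $|\omega(t_0)|\ge1/2-\delta$.

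Let $t_-<t_0<t_+$ be the nearest times at which $|\omega|=\delta$. They exist because $\omega(0)=0$ and $\omega(t)\to0$. Between them, $\lambda(\omega)-\varepsilon\ge\varepsilon$. Moreover, $|\dot\omega|\le n+a$ whenever $|\omega|\le1/2$. The integral of $\lambda(\omega)-\varepsilon$ over each of $[t_-,t_0]$ and $[t_0,t_+]$ is therefore at least

$$E=\frac{\Lambda_\delta}{n+a},\qquad\Lambda_\delta=\int_\delta^{1/2-\delta}(\lambda(\omega)-\varepsilon)\,d\omega .$$

Apply Lemma 2 to the state on the first interval and to $q(t_0)=\Phi(t_+,t_0)^Tq(t_+)$ on the second. This gives

$$|z(t_0)|\le K\Big(\frac{e^{-E}}a+\frac1\varepsilon\Big),\qquad |q(t_+)|\ge\frac{e^E}K .$$

Substituting into (11) at $t=t_+$ yields

$$\delta e^E\le4nK^2\Big(\frac{e^{-E}}a+\frac1\varepsilon\Big).$$

Eventually $4nK^2\le\delta\varepsilon/2$. Since $\varepsilon<1$ and $E\ge0$, it follows that $e^{2E}\le1/a$, or equivalently

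$$(n+a)\ln(1/a)\ge2\Lambda_\delta .$$

Let $a\to0$ and then $\delta\to0$. This proves the lower bound in (ii). It also proves the one in (i) for $a$ below an absolute constant. For the remaining $a$, use (12) and $n_0\le2\Lambda$.

**Part II: Upper bounds.** By Lemma 7, it suffices to stop one cruise. We use

$$\tfrac13\ln(e/a)\le T_a\le\frac1{2a},$$

where the first inequality follows from $(1+1/(2a))^3\ge27/(8a)$.

If $c\le a$, then $c\le1/(2T_a)$. The right-hand side of (6) is then at most an absolute constant times $1/\ln(e/a)$, which gives (i). Lemma 6 gives (ii).

If $c>a$, fix $\varepsilon>0$ and take $c_0$ from Lemma 5 with $\bar\omega=(1+\varepsilon)/2$. For $c\le c_0$, the value $n=(1+\varepsilon)n_0$ suffices. For $c>c_0$, Lemma 4 shows that

$$n=n_0\Big(1+\frac8{T_a}\Big)\Big(1+\frac4{c_0T_a}\Big)$$

suffices. Taking $\varepsilon=1$ gives (i). Since $T_a\to\infty$ as $a\to0$, we also obtain (ii).

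**Part III: The transition at $N^*$.** Suppose that a rest-to-rest motion exists for some torque. We show that Problem 1 is solvable for every larger torque. In the units of the larger torque, the motion has $|g|<1$. Remove idle periods at its ends, so that it occupies $[0,T]$ and both endpoints belong to the essential support of $g$. Run it twice, with a pause of length $\tau>0$ in between.

Suppose that the origin lies on the boundary of the set of velocities that can be stopped in time $2T+\tau$. Apply the geometric maximum principle [15, Thm. 12.1] to the time-reversed system. It provides a nonzero solution $P(t)\in\mathbb R^3$ of the adjoint variational equation of (2) such that, almost everywhere, $g(t)$ maximizes $\langle P(t),Bg\rangle$ over $G$. Here $Bg=(g,\,n\operatorname{Im}g/\sigma)$.

Because $|g(t)|<1$, this maximum is zero. Put $b_\pm=Be^{\pm i\bar\alpha_r}$. The two $C^1$ functions $\langle P,b_\pm\rangle$ are then nonpositive. At each point of the essential support of $g$, including $T$ and $T+\tau$, at least one of them vanishes. The one that vanishes at $T$ has a maximum there, so its derivative vanishes too. With $A_0=-\operatorname{diag}(a,1,c)$, we obtain

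$$\langle P(T),b\rangle=\langle P(T),A_0b\rangle=0,\qquad\langle P(T),e^{-A_0\tau}b'\rangle=0$$

for some $b,b'\in\{b_+,b_-\}$.

The rates are distinct and no component of $b_\pm$ is zero, so both pairs $(A_0,b_\pm)$ are controllable. The first two equations therefore place $P(T)$ on one of two lines that do not depend on $\tau$. The last equation makes $\tau$ a zero of one of four fixed analytic functions, none of which vanishes identically. Choosing $\tau$ outside their zero sets gives a contradiction.

Thus all sufficiently small velocities can be stopped. They include a cruise, and Lemma 7 completes the proof. ∎

## IV. General Hull Models

The obstruction does not depend on the simplifications in (1). Consider the undisturbed manoeuvring model [16]

$$M\dot\nu+C(\nu)\nu+D(\nu)\nu=F_T(\cos\alpha_r,\ \sin\alpha_r,\ \Delta_x\sin\alpha_r)^T,\tag{13}$$

with the same input constraints. Let $M$ be symmetric and positive definite, and let $C(\nu)$ be skew-symmetric and linear in $\nu$. Let $D$ be locally Lipschitz, with $\nu^TD(\nu)\nu\ge d|\nu|^2$ for some $d>0$. Suppose that $M$ and $D(0)$ do not couple surge to sway or yaw, as for a port–starboard symmetric hull.

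**Theorem 2.** *(i) For every such hull, no rest-to-rest motion exists when $\bar F_T$ is sufficiently small.*

*(ii) Under Assumption 1, add the drag terms $-d_u|u|u$, $-d_v|v|v$ and $-d_r|r|r$ to the three velocity equations in (1), with $d_u\ge0$. Put $R_0=I_z/(m|\Delta_x|\tan\bar\alpha_r)$. If*

$$\frac{k_r}{I_z}\ge\frac{k_u}m,\qquad d_v\ge d_u+\frac{2m}{R_0},\qquad d_r\ge I_z\Big(1+\frac{d_uR_0}m\Big),$$

*then no rest-to-rest motion exists for any $\bar F_T$.*

*Proof.* (i) Let $\bar F_T\le1$, and let $K$ denote constants that depend only on the hull. Consider a rest-to-rest motion, extended by zero to all $t\in\mathbb R$. The energy inequality gives $|\nu|\le K\bar F_T$. Write (13) as

$$\dot\nu=A_1\nu+f+Q(\nu),\qquad A_1=-M^{-1}D(0),$$

where $f$ is the thrust term, $|f|\le KF_T$ and $|Q(\nu)|\le K|\nu|^2$.

Let $\gamma=D_{11}(0)/M_{11}>0$ and $W=\int e^{\gamma t}F_T\,dt>0$. Choose $\ell\in(1,2]$ so that $A_1+(\gamma/\ell)I$ has no eigenvalue on the imaginary axis. The compactly supported function $y=e^{\gamma t/\ell}\nu$ is then the convolution of $e^{\gamma t/\ell}(f+Q)$ with an integrable kernel. Young's inequality gives

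$$\|y\|_{L^\ell}\le K\|e^{\gamma t/\ell}F_T\|_{L^\ell}+K\bar F_T\|y\|_{L^\ell}.$$

For small $\bar F_T$, the last term can be absorbed. Hence $\int e^{\gamma t}|\nu|^\ell\le K\bar F_T^{\ell-1}W$, and so $\int e^{\gamma t}|\nu|^2\le K\bar F_TW$. Multiplying the surge equation by $e^{\gamma t}$ and integrating gives

$$0\ge W\Big(\frac{\cos\bar\alpha_r}{M_{11}}-K\bar F_T\Big),$$

which is impossible for small $\bar F_T$.

(ii) Consider the convex cone $\max\{|v|,R_0|r|\}\le u$. On its faces $u=\pm v$ and $u=\pm R_0r$, respectively,

$$
\tfrac d{dt}(u\mp v)\ge\Big(\frac{d_v-d_u}m-\frac2{R_0}\Big)u^2\ge0,
$$

$$
\tfrac d{dt}(u\mp R_0r)\ge\Big(\frac{d_r}{I_zR_0}-\frac{d_u}m-\frac1{R_0}\Big)u^2\ge0 .
$$

We dropped the linear drag terms, which are nonnegative by the ordering of the damping rates. We also dropped the thrust terms, which are nonnegative because $\bar\alpha_r\le\pi/4$ and by the choice of $R_0$. The vector field thus never points out of the cone, and the cone is invariant by Nagumo's theorem [17].

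On a bounded part of the cone, $\dot u\ge-Ku+F_T\cos\bar\alpha_r/m$ for some constant $K$. Once thrust has been applied, $u$ therefore stays positive at all finite times. ∎

## V. Example

The obstruction can occur at substantial thrust. For $k_r/I_z>k_u/m$, inequality (10) reads

$$N_*\ge\frac{k_r(k_v-k_u)}{2m}.$$

Take the illustrative values $m=250$ kg, $I_z=250$ kg m², $k_u=50$ N s/m, $k_v=500$ N s/m, $k_r=500$ N m s, $|\Delta_x|=2$ m and $\bar\alpha_r=\pi/6$. These are not measurements of the vehicle in [1]. A fast stop then requires $\bar F_T\ge450$ N. Thus, in model (1), every engine that gives this hull a top speed below 9 m/s is too weak to bring it back to rest.

## VI. Conclusion

We determined how much steering torque a linearly damped USV with forward-only thrust needs for exact parking. The bounds match up to absolute constants under Assumption 1 and are asymptotically exact as $k_u/k_v\to0$. Below the lower bound, no planner or controller can improve funnel tracking to exact transfer between rest states. The exact threshold at a fixed drag ratio remains open. So do matching upper bounds with added mass or obstacles, and the accuracy attainable above the threshold when the model is unknown.
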